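\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Par}{\mathsf{P}}
\newcommand{\Is}{\mathrm{Is}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cont}{\mathsf{cont}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\supp}{supp}

\title{On the Minimal Width of the Shattered Phase in Mean-Field Spin Glasses}
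\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Auffinger, El Alaoui and Sellke proved that a generic discontinuous transition in a mixed $p$-spin glass without external field is preceded by a shattered phase, in the sense of a non-monotone Franz--Parisi potential. We determine how narrow this phase can be, given the jump $q$ of the overlap and the margin $\eta$ by which the transition precedes the local instability of the paramagnet. For Ising spins the relative width is always at least $c(q^3+\eta)$, and we find the exact asymptotics of its infimum as $q\to0$ with $0<\eta\le q^2/10$. On the sphere there is no positive lower bound in terms of $q$ alone or of $\eta$ alone. For fixed $q$ and $\eta\to0$, the infimum is asymptotic to an explicit multiple of $\eta/\log^4(1/\eta)$.
\end{abstract}

\section{Introduction and main results}

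A discontinuous breaking of replica symmetry is expected to be preceded, at higher temperature, by a shattered phase. Auffinger, El Alaoui and Sellke \cite{AES} proved this for Ising and spherical spin glasses by a continuity argument, which does not estimate the size of the phase. We ask how much shattering a discontinuous transition forces. The answer depends on the spins. On the hypercube, a jump of given size forces a phase of definite width, uniformly over all mixtures. On the sphere it does not.

Let $\Sigma_N$ be $\{-1,+1\}^N$ or the sphere of radius $\sqrt N$ in $\mathbb{R}^N$, with uniform probability measure $\mu_0$. A \emph{mixture} is a series $\xi(t)=\sum_{k\ge2}\gamma_k^2t^k$ with $\xi(1)=1$ and radius of convergence larger than one. Let $H_N$ be the centered Gaussian process on $\Sigma_N$ with covariance $N\xi(\langle\bs,\bs'\rangle/N)$. Write $\mu_\beta\propto e^{\beta H_N}\mu_0$ for the Gibbs measure, $F(\beta)$ for the limiting free energy, $\zeta_\beta$ for the Parisi measure, and $q_{\max}(\zeta)=\max\supp\zeta$. Set
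\[
\beta_c=\sup\{\beta:F(\beta)=\beta^2/2\},\qquad \beta_{\cont}=\xi''(0)^{-1/2}\in[\beta_c,\infty].
\]
For $\beta<\beta_c$ and $\bs_0\sim\mu_\beta$, the Franz--Parisi potential is
\[
F_\beta(m)=\lim_{\eps\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one_{|\langle\bs,\bs_0\rangle/N-m|\le\eps}\,e^{\beta H_N(\bs)}\,\de\mu_0(\bs).
\]
Throughout, shattering has the meaning given to it in \cite[Definition 2]{AES}.

\begin{definition}\label{def:sh}
The mixture $\xi$ is \textbf{shattered} at $\beta<\beta_c$ if $F_\beta(m)<F_\beta(0)=F(\beta)$ for all $m\in(0,1)$, and $F_\beta$ is strictly increasing on some nondegenerate subinterval of $(0,1)$. We denote by $\beta_{\sh}$ the infimum of such $\beta$, with $\beta_{\sh}=\beta_c$ if there is none.
\end{definition}

We will see that $\xi$ is shattered at every $\beta\in(\beta_{\sh},\beta_c)$. Our results relate three quantities.

\begin{definition}
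The \textbf{jump}, the \textbf{margin} and the \textbf{width} of $\xi$ are
\[
q_c(\xi)=\limsup_{\beta\downarrow\beta_c}q_{\max}(\zeta_\beta),\qquad
\eta(\xi)=1-\frac{\beta_c^2}{\beta_{\cont}^2},\qquad
W(\xi)=1-\frac{\beta_{\sh}^2}{\beta_c^2}.
\]
We write $w_{\Is}(q,\eta)$ and $w_{\Sph}(q,\eta)$ for the infimum of $W(\xi)$ over all mixtures with jump $q$ and margin $\eta$, in the Ising and spherical cases respectively (with $\inf\emptyset=\infty$).
\end{definition}

Theorem 1.1 of \cite{AES} says that $W>0$ when the transition is discontinuous and $\eta>0$. The functions $w_{\Is}$ and $w_{\Sph}$ give the best possible quantitative form of that statement. To describe them, let $Z\sim N(0,1)$ and define
\begin{equation}\label{eq:psi}
\psi(s)=\begin{cases}\E\tanh(s+\sqrt sZ)&\text{(Ising)},\\ s/(1+s)&\text{(spherical)},\end{cases}
\qquad
\Lambda(t)=\int_0^t\psi^{-1}(y)\,\de y,\quad t\in[0,1).
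\end{equation}
On the sphere, $\Lambda(t)=-t-\log(1-t)$. In the Ising case we need the constant
\begin{equation}\label{eq:alpha}
\alpha=\sup_{0<t<1}\frac{t+t^2+t^3/3+t^4-\Lambda'(t)}{t^4},
\end{equation}
which lies in $(0,1)$ by Lemma~\ref{lem:scalar}. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

\begin{theorem}[Ising spins]\label{thm:ising}\leavevmode
\begin{enumerate}
\item[(a)] Every mixture with $q_c(\xi)>0$ satisfies $W(\xi)\ge c\,\big(q_c(\xi)^3+\eta(\xi)\big)$.
\item[(b)] As $q\downarrow0$, uniformly in $0<\eta\le q^2/10$,
\[
w_{\Is}(q,\eta)=(1+o(1))\max_{0\le x\le1}\,(1-x)\Big[\eta\,(2x-1)+\frac{\alpha}{5}\,q^3x(5x-3)\Big],
\]
and mixtures of degree five achieve this asymptotic value. Moreover,
\begin{equation}\label{eq:cubic}
\lim_{q\downarrow0}\ q^{-3}\inf\{W(\xi):q_c(\xi)=q\}=\frac{38\sqrt{19}-56}{3375}\,\alpha.
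\end{equation}
\end{enumerate}
\end{theorem}

Part (a) allows $\eta=0$, so it does not need the genericity condition $\beta_c<\beta_{\cont}$ of \cite{AES}. Since $W\le1$, it is automatically of the right order when the jump is bounded away from zero. Part (b) shows that it is sharp for small jumps. In both models the margin is always at most $Cq_c^2$ (Remark~\ref{rem:range}), which explains the range of $\eta$.

For the sphere, put
\[
\omega(q,\eta)=\frac{\eta}{\log\frac{e}{1-q}}\left(1+\frac{\log(1/\eta)}{\log(e/q)}\right)^{-4},
\qquad
K'(q)=\int_0^{\pi/2}\frac{\de\theta}{\sqrt{\cos^2\theta+q^2\sin^2\theta}}.
\]
Thus $K'(q)$ is the complementary complete elliptic integral of modulus $q$.

\begin{theorem}[Spherical spins]\label{thm:sphere}\leavevmode
\begin{enumerate}
\item[(a)] For all $q\in(0,1)$ and $\eta\in(0,1]$ we have $w_{\Sph}(q,\eta)\ge c\,\omega(q,\eta)$. If in addition $\eta\le cq^2$ or $q\ge1-c$, then $w_{\Sph}(q,\eta)\le C\,\omega(q,\eta)$.
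\item[(b)] For each fixed $q\in(0,1)$, as $\eta\downarrow0$,
\[
w_{\Sph}(q,\eta)=(1+o(1))\,\frac{32\,q^2K'(q)^4}{-q-\log(1-q)}\cdot\frac{\eta}{\log^4(1/\eta)}.
\]
\end{enumerate}
\end{theorem}

The examples behind the upper bounds in both theorems are polynomial mixtures for which $q_{\max}(\zeta_\beta)$ converges to $q$ and $\beta_c<\beta_{\cont}$. They therefore satisfy the hypotheses of \cite[Theorem 1.1]{AES}. On the sphere, neither hypothesis controls the width by itself. Every jump $q\in(0,1)$ is compatible with $\beta_{\sh}/\beta_c$ arbitrarily close to one. So is every margin $\eta\in(0,1]$, including $\eta=1$, which means that there is no two-spin interaction.

The reason for the difference is the following. We will see that $\beta_c^2=\inf\Lambda/\xi$ and $\beta_{\sh}^2=\inf\Lambda'/\xi'$. A narrow phase thus requires $\beta_c^2\xi$, a series with nonnegative coefficients, to stay close to $\Lambda$ on all of $[0,q_c]$. On the sphere $\Lambda(t)=\sum_{k\ge2}t^k/k$, so nothing prevents this, and the cost of a positive margin is a question in approximation theory. For Ising spins the coefficient of $t^6$ in $\Lambda$ is negative. The same sign restricts continuous transitions.

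\begin{theorem}\label{thm:cont}
Suppose $q_c(\xi)=0$. Then there is an integer $k\ge1$ such that $q_{\max}(\zeta_\beta)/(\beta-\beta_c)^{1/k}$ stays bounded away from $0$ and $\infty$ as $\beta\downarrow\beta_c$. On the sphere every $k\ge1$ occurs. For Ising spins the values that occur are exactly $k=1,2,3$. Furthermore, there is an Ising mixture of degree five with $q_c=0$ and $W>0$.
\end{theorem}

The last assertion is the Ising counterpart of the spherical example in \cite[Proposition 5.2]{AES}.

To our knowledge, \cite{AES} is the closest earlier result, and no positive lower bound on the width that is uniform over mixtures was known. For pure models of large degree, wide shattered phases are obtained in \cite{AMS,GJK,Ala}. Those papers construct decompositions of the Gibbs measure into clusters, and \cite{BAJ,Kim} study a notion based on bands around critical points. We make no claim about these other notions. In physics, weakly discontinuous transitions are studied in \cite{FPRRU}, and higher-order singularities of schematic mode-coupling equations in \cite{GS}. The role of a logarithmic covariance as a borderline case appears, for a related model, in \cite{FS}.

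To rule out shattering in our examples we must locate $\beta_{\sh}$ exactly. Proposition~\ref{prop:threshold} identifies it with the dynamical threshold of the physics literature \cite{KT,CHS}. On the sphere this identity is stated as an expectation in \cite[Section 1]{AES}. We use it as a tool, and prove it in Section~\ref{sec:FP}.

\section{Technical Preliminaries}

\paragraph{The Parisi formula}
Write $\nu=\beta^2\xi$, and let $P(h)$ be the limiting free energy of $\beta H_N(\bs)+h\langle\one,\bs\rangle$. Then $P(h)=\min_\zeta\Par(\zeta,h)$ over probability measures on $[0,1]$, and the minimizer is unique \cite{Tal06a,Tal06b,Pan,Che13,AC}. At $h=0$ it is $\zeta_\beta$, which equals $\delta_0$ exactly when $\beta\le\beta_c$. We recall $\Par$ together with a function $G_\zeta$ describing its first variation, normalized by $G_\zeta(0)=0$.

On the sphere, for $\hat q=q_{\max}(\zeta)<1$ and $\phi(t)=\int_t^1\zeta([0,s])\,\de s$,
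\begin{align*}
2\Par(\zeta,h)&=\int_0^1(\nu'(t)+h^2)\zeta([0,t])\,\de t+\int_0^{\hat q}\frac{\de t}{\phi(t)}+\log(1-\hat q),\\
G_\zeta'(t)&=\nu'(t)+h^2-\int_0^t\frac{\de s}{\phi(s)^2}.
\end{align*}
In the Ising case, let $B$ be a Brownian motion and let $\Phi$ and $X$ solve
\begin{gather*}
\partial_t\Phi+\tfrac12\nu''(t)\big(\partial_{xx}\Phi+\zeta([0,t])(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,x)=\log\cosh x,\\
\de X_t=\nu''(t)\zeta([0,t])\,\partial_x\Phi(t,X_t)\,\de t+\sqrt{\nu''(t)}\,\de B_t,\qquad X_0=h.
\end{gather*}
The function $\Phi$ is even and convex in $x$. With $\Gamma(t)=\E[\partial_x\Phi(t,X_t)^2]$,
\[
\Par(\zeta,h)=\Phi(0,h)-\frac12\int_0^1t\nu''(t)\zeta([0,t])\,\de t,\qquad G_\zeta'(t)=\nu''(t)(\Gamma(t)-t).
\]
The next statement is \cite[Proposition 2.1]{Tal06a} on the sphere (see also \cite[Theorem 1.1 and Lemma 4.1]{JT18}), and \cite[Proposition 1.1 and Lemmas 3.8--3.9]{JT17} for Ising spins (see also \cite{Che17}). On the sphere, its last clause follows from $G_\zeta'(0)=h^2$.

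\begin{proposition}\label{prop:opt}
A measure $\zeta$ minimizes $\Par(\cdot,h)$ if and only if it is supported on the set of maximizers of $G_\zeta$. The support of the minimizer does not contain $1$, and does not contain $0$ if $h>0$.
\end{proposition}

\paragraph{The function $\Lambda$ for Ising spins}
Let $\de Y_s=\tanh(Y_s)\,\de s+\de B_s$ with $Y_0=0$. The transition kernel of $Y$ is the heat kernel multiplied by $e^{-s/2}\cosh(y)/\cosh(x)$, so $|Y_s|$ has the law of $|s+\sqrt sZ|$. It follows that
\begin{equation}\label{eq:psi2}
\psi(s)=\E\tanh^2(Y_s)=1-e^{-s/2}\,\E\sech(\sqrt sZ).
\end{equation}
Equivalently, $\psi(s)=\E\big[\E[\epsilon\mid\sqrt s\,\epsilon+Z]^2\big]$ for an independent uniform sign $\epsilon$.

\begin{lemma}\label{lem:scalar}
In the Ising case, $\Lambda$ is smooth on $[0,1)$ and analytic on $(0,1)$. It satisfies $\Lambda(t)\le Ct^2$ and $\Lambda'(1-)=\infty$. Moreover,
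\begin{align}
\Lambda'(t)&=t+t^2+\tfrac13t^3+t^4-\tfrac95t^5+O(t^6)\quad\text{as }t\downarrow0,\label{eq:taylor}\\
\Lambda'(t)&>t+t^2+\tfrac13t^3\quad\text{for all }t\in(0,1).\label{eq:global}
\end{align}
Consequently $0<\alpha<1$.
\end{lemma}

\begin{proof}
Let $M_k(s)=\E\sech^{2k}(Y_s)$. Since $\de\tanh Y_s=\sech^2(Y_s)\,\de B_s$, It\^o's formula gives
\[
M_k'=2k(k-1)M_k-k(2k-1)M_{k+1},\qquad M_k(0)=1.
\]
Hence $\psi=1-M_1$ is smooth on $[0,\infty)$, with
\begin{gather*}
\psi'=M_2>0,\qquad\psi''=4M_2-6M_3,\qquad\psi'''=16M_2-96M_3+90M_4,\\
\psi^{(4)}=64M_2-1248M_3+3600M_4-2520M_5.
\end{gather*}
By \eqref{eq:psi2}, $\psi$ is analytic on $(0,\infty)$ and $\Lambda(1-)=\int_0^\infty(1-\psi)\le2$. This proves the first assertions. Using $M_k'(0)=-k$ for the fifth derivative, we get
\[
\psi(s)=s-s^2+\tfrac53s^3-\tfrac{13}3s^4+\tfrac{227}{15}s^5+O(s^6).
\]
Inverting this expansion gives \eqref{eq:taylor}.

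Next let $v(t)=1/\Lambda''(t)=M_2(\Lambda'(t))$. The Cauchy--Schwarz inequality $M_2^2\le M_1M_3$ yields
\[
v'=4-\frac{6M_3}{M_2}\le4-\frac{6v}{1-t}.
\]
On the other hand, $\bar v(t)=(1+t)^{-2}$ satisfies
\[
\bar v'-4+\frac{6\bar v}{1-t}=\frac{8t^3+4t^4}{(1-t)(1+t)^3}>0.
\]
So $(\bar v-v)/(1-t)^6$ vanishes at $0$ and is strictly increasing. Thus $\Lambda''(t)>(1+t)^2$, which integrates to \eqref{eq:global}.

Finally, the ratio in \eqref{eq:alpha} is continuous and less than $1$ on $(0,1)$. It equals $\frac95t+O(t^2)$ near $0$ and tends to $-\infty$ at $1$. Its supremum therefore lies in $(0,1)$.
\end{proof}

\paragraph{The static transition}
Let $U_\beta$ be the function $G_{\delta_0}$ at $h=0$. On the sphere $U_\beta=\nu-\Lambda$. For Ising spins,
\[
U_\beta(t)=\int_0^t\nu''(y)\big(\psi(\nu'(y))-y\big)\,\de y=\nu(t)-t\nu'(t)+\int_0^{\nu'(t)}\psi(s)\,\de s.
\]
In both cases $U_\beta'$ has the sign of $\nu'-\Lambda'$ on $(0,1)$, and this sign is negative near $1$. Also, $U_\beta=\nu-\Lambda$ wherever $\nu'=\Lambda'$. Hence
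\begin{equation}\label{eq:same}
U_\beta\text{ and }\nu-\Lambda\text{ have the same maximum and the same maximizers.}
\end{equation}
Proposition~\ref{prop:opt} now gives the known criterion (cf.\ \cite[Proposition 2.3]{Tal06a} and \cite{Che19})
\begin{equation}\label{eq:betac}
\beta_c^2=\inf_{0<t<1}\frac{\Lambda(t)}{\xi(t)}.
\end{equation}

\begin{lemma}\label{lem:jump}
Every limit point $q$ of $q_{\max}(\zeta_\beta)$ as $\beta\downarrow\beta_c$ satisfies $q<1$ and $\beta_c^2\xi(q)=\Lambda(q)$. If $\eta(\xi)>0$, then $q>0$.
\end{lemma}

\begin{proof}
We first show that $G_{\zeta_\beta}'\le U_\beta'$. On the sphere this follows from $\phi(t)\le1-t$. In the Ising case, $u=\partial_x\Phi$ solves
\[
\partial_tu+\nu''(t)\big(\tfrac12\partial_{xx}u+\zeta_\beta([0,t])\,u\,\partial_xu\big)=0,\qquad u(t,0)=0,\quad u(1,x)=\tanh x.
\]
On $x>0$, the function $\tanh x$ is a supersolution with the same boundary values. So $0\le u\le\tanh$ there, by the maximum principle. The comparison theorem for one-dimensional diffusions, applied to $X^2$ and to the time-changed $Y^2$, shows that
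\begin{equation}\label{eq:dom}
|X_t|\text{ is stochastically dominated by }|Y_{\nu'(t)}|.
\end{equation}
Hence $\Gamma(t)\le\psi(\nu'(t))$, as required.

For $\beta>\beta_c$, the point $r=q_{\max}(\zeta_\beta)\in(0,1)$ maximizes $G_{\zeta_\beta}$. Therefore $U_\beta(r)\ge G_{\zeta_\beta}(r)\ge0$ and $U_\beta'(r)\ge G_{\zeta_\beta}'(r)=0$. The second inequality says that
\begin{equation}\label{eq:top}
\beta^2\xi'(r)\ge\Lambda'(r).
\end{equation}
As $\beta\downarrow\beta_c$, this keeps $r$ away from $1$. It also keeps $r$ away from $0$ if $\beta_c^2\xi''(0)<1=\Lambda''(0)$. The first inequality gives $U_{\beta_c}(q)\ge0$, and we conclude by \eqref{eq:same} and \eqref{eq:betac}.
\end{proof}

\paragraph{Reduction to an extremal problem}
The following is proved in Section~\ref{sec:FP}, using only the material above.

\begin{proposition}\label{prop:threshold}
Let $\beta_d^2=\inf_{0<t<1}\Lambda'(t)/\xi'(t)$. In both models, $\xi$ is shattered at $\beta<\beta_c$ if and only if $\beta>\beta_d$.
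\end{proposition}

Integrating $\beta_d^2\xi'\le\Lambda'$ shows that $\beta_d\le\beta_c$, so $\beta_{\sh}=\beta_d$. From here to the end of Section~\ref{sec:sphere} we take $\nu=\beta_c^2\xi$ and write $f=\Lambda-\nu\ge0$. Then $f''(0)=\eta$ and
\begin{equation}\label{eq:W}
W=\sup_{0<t<1}\frac{-f'(t)}{\nu'(t)}.
\end{equation}
For lower bounds we use $\Delta=\Lambda'-\beta_d^2\xi'=\Lambda'-(1-W)\nu'$. If $\xi$ has jump $q$, then Lemma~\ref{lem:jump} gives
\begin{equation}\label{eq:Delta}
\Delta\ge0\ \text{ on }[0,1),\qquad\Delta'(0)\ge\eta,\qquad\int_0^q\Delta(t)\,\de t=W\Lambda(q).
\end{equation}
For upper bounds we use the following immediate consequence of \eqref{eq:betac} and Lemma~\ref{lem:jump}.

\begin{lemma}\label{lem:recipe}
Let $\eta>0$ and let $\nu(t)=(1-\eta)t^2/2+O(t^3)$ be a polynomial with nonnegative coefficients. Suppose that $\Lambda-\nu\ge0$ on $(0,1)$, with equality exactly at one point $q$. Then $\xi=\nu/\nu(1)$ satisfies $\beta_c^2\xi=\nu$, has margin $\eta$, and $q_{\max}(\zeta_\beta)\to q$ as $\beta\downarrow\beta_c$.
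\end{lemma}

\section{Proof of Theorem~\ref{thm:ising}}\label{sec:ising}

The coefficients of $\nu$ are nonnegative and $\nu(1/2)\le\Lambda(1/2)$, so the $k$-th one is at most $C2^k$. The derivatives of $f$ and $\Delta$ of order at most six are therefore bounded on $[0,1/4]$, uniformly over all mixtures.

\begin{proof}[Proof of Theorem~\ref{thm:ising}(a)]
Let $q=q_c(\xi)$, and let $p(t)=\sum_{k=1}^4p_kt^k$ be the Taylor polynomial of $\Delta$ of degree four. Then $|\Delta-p|\le Ct^5$ on $[0,1/4]$, and $p_1\ge\eta$.

The series $\beta_d^2\xi'$ dominates its Taylor polynomials on $[0,1)$. By \eqref{eq:taylor}, there is thus an absolute constant $t_0>0$ such that
\[
0\le\Delta(t_0)\le p(t_0)-t_0^5.
\]
It follows that $\max_k|p_k|\ge c$. All norms on polynomials of degree four are equivalent, so for $r\le1/4$,
\[
\int_0^r\Delta\ \ge\ \int_0^r|p|-Cr^6\ \ge\ c\sum_{k=1}^4|p_k|r^{k+1}-Cr^6\ \ge\ c'(\eta r^2+r^5)-Cr^6.
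\]
Take $r=r_0q$, where $r_0$ is an absolute constant small enough to absorb the last term. Then \eqref{eq:Delta} gives $W\Lambda(q)\ge c(\eta q^2+q^5)$. Since $\Lambda(q)\le Cq^2$, the result follows.
\end{proof}

For part (b) we need the shape of $f$ on $[0,q]$. Suppose that $0<q\le1/4$ and
\begin{equation}\label{eq:nodes}
f(0)=f'(0)=f(q)=f'(q)=0,\qquad f''(0)=\eta.
\end{equation}
By Lemma~\ref{lem:jump}, this holds for every mixture with jump $q$ and margin $\eta$. Hermite interpolation at the nodes $0,0,0,q,q$ gives
\begin{equation}\label{eq:hermite}
f(t)=t^2(t-q)^2\Big(\frac{\eta}{2q^2}+tA(t)\Big),
\end{equation}
where $A(t)=f[0,0,0,q,q,t]$ is a divided difference. Put $a=f^{(5)}(0)/24$, so that the coefficient of $t^4$ in $\nu'$ is $1-a$. The Hermite--Genocchi integral formula shows that
\begin{equation}\label{eq:A}
A(t)=a/5+O(q+t),\qquad A'(t)=O(1),\qquad t\in[0,1/4].
\end{equation}
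Differentiating \eqref{eq:hermite}, we obtain for $x\in(0,1]$ and $0\le\eta\le q^2/10$
\begin{equation}\label{eq:profile}
\frac{-f'(qx)}{qx}=(1-x)\Big[\eta(2x-1)+\frac a5q^3x(5x-3)\Big]+O(q^4),\qquad\frac{\nu'(qx)}{qx}=1+O(q).
\end{equation}

Let $\Omega_a=\Omega_a(q,\eta)$ be the maximum of the main term in \eqref{eq:profile} over $x\in[3/5,1]$. It is nondecreasing in $a$ and in $\eta$, it satisfies $|\Omega_a-\Omega_b|\le|a-b|q^3$, and $\Omega_\alpha\asymp\eta+q^3$. For $a\ge0$ it is also the maximum over $[0,1]$, since on $[0,3/5]$ the main term is at most its value at $3/5$.

\begin{proof}[Proof of Theorem~\ref{thm:ising}(b)]
\emph{Lower bound.} Take a sequence of mixtures with $q\downarrow0$ and $0\le\eta\le q^2/10$. We show that $\liminf W/\Omega_\alpha\ge1$. After passing to a subsequence, we may assume that $W\le\Omega_\alpha$, that $a$ converges to some $a_\infty$, and that $\eta/q^3$ converges in $[0,\infty]$. By \eqref{eq:W} and \eqref{eq:profile},
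\[
W\ge\Omega_{a_\infty}-o(\eta+q^3).
\]
If $\eta/q^3\to\infty$, then $\Omega_{a_\infty}/\Omega_\alpha\to1$ and we are done. Otherwise $\eta=O(q^3)$, and \eqref{eq:hermite} shows that the Taylor coefficients of $f$ of order at most four tend to zero. Drop the terms of degree five and higher from the left side of $(1-W)\nu'\le\Lambda'$, and pass to the limit. This gives
\[
t+t^2+\tfrac13t^3+(1-a_\infty)t^4\le\Lambda'(t)\qquad\text{for all }t\in(0,1).
\]
Hence $a_\infty\ge\alpha$, and $\Omega_{a_\infty}\ge\Omega_\alpha$.

\emph{Upper bound.} Fix $a\in(\alpha,1)$ and set
\[
\nu_*(t)=\frac{t^2}2+\frac{t^3}3+\frac{t^4}{12}+\frac{(1-a)t^5}5,\qquad f_*=\Lambda-\nu_*.
\]
Then $f_*(t)=at^5/5+O(t^6)$, and $f_*'(t)\ge(a-\alpha)t^4$ on $[0,1)$. Let $I_q$ be the Hermite interpolant of $f_*$ at $0,0,0,q,q$. It is a combination of $t^3$ and $t^4$ with coefficients $O(q)$. For $0\le\eta\le q^2/10$, define
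\begin{equation}\label{eq:example}
\nu(t)=\nu_*(t)+I_q(t)-\frac{\eta}{2q^2}\,t^2(t-q)^2.
\end{equation}
For small $q$ its coefficients are nonnegative. In particular, that of $t^4$ is at least $\frac1{12}-\frac1{20}-O(q)$. The function $f=\Lambda-\nu$ satisfies \eqref{eq:nodes}, and hence \eqref{eq:hermite}--\eqref{eq:profile}, with the chosen value of $a$.

By \eqref{eq:A}, there is $t_1>0$ such that $tA(t)$ is positive and increasing on $(0,t_1]$ for all small $q$. So $f>0$ on $(0,q)$ and $f'>0$ on $(q,t_1]$. On $[t_1,1)$,
\[
f'\ge f_*'-I_q'\ge(a-\alpha)t_1^4-O(q)>0.
\]
If $\eta>0$, Lemma~\ref{lem:recipe} therefore yields a mixture with jump $q$ and margin $\eta$. The supremum in \eqref{eq:W} can be restricted to $(0,q]$, so $W=(1+o(1))\Omega_a$. Letting $a\downarrow\alpha$ proves the asymptotic formula.

It remains to deduce \eqref{eq:cubic}. Mixtures with $\eta>q^2/10$ have $W\ge cq^2$ by part (a), and our lower bound covers $\eta=0$. So the infimum in \eqref{eq:cubic} is $(1+o(1))\Omega_\alpha(q,0)$. The maximum of $x(1-x)(5x-3)$ on $[0,1]$ is attained at $x=(8+\sqrt{19})/15$ and equals $(38\sqrt{19}-56)/675$.
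\end{proof}

\begin{remark}\label{rem:range}
In either model, \eqref{eq:nodes} and $\nu^{(4)}\ge0$ give
\[
\frac{\eta}{2q^2}=f[0,0,0,q,q]\le\Lambda[0,0,0,q,q]\le C
\]
for $0<q\le1/4$. Together with Lemma~\ref{lem:jump} and $\eta\le1$, this shows that $\eta(\xi)\le Cq_c(\xi)^2$ for every mixture.
\end{remark}

\section{Proof of Theorem~\ref{thm:sphere}}\label{sec:sphere}

Now $\Lambda'(t)=t/(1-t)$. Given a mixture with jump $q$ and margin $\eta$, let $u(t)=\Delta(t)/t$. The series $\beta_d^2\xi'(t)/t$ has nonnegative coefficients and is at most $1/(1-t)$ on $[0,1)$. So $u$ is analytic in the unit disc, and by \eqref{eq:Delta},
\begin{equation}\label{eq:u}
|u(z)|\le\frac2{1-|z|},\qquad u\ge0\ \text{ on }[0,1),\qquad u(0)\ge\eta,\qquad\int_0^qt\,u(t)\,\de t=W\Lambda(q).
\end{equation}
The question is how quickly such a function can fall from its value at zero. For polynomials the answer is classical, and it is the source of the fourth power.

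\begin{lemma}\label{lem:chris}
For $n\ge0$, let $\lambda_n=2/((n+1)^2(n+2)^2)$. If $p$ is a polynomial of degree at most $2n$ that is nonnegative on $[0,1]$, then $\int_0^1xp(x)\,\de x\ge\lambda_np(0)$. Moreover, there is a real polynomial $\pi_n$ of degree $n$ with $\pi_n(0)=1$, $|\pi_n|\le1$ on $[0,1]$, and $\int_0^1x\pi_n(x)^2\,\de x=\lambda_n$.
\end{lemma}

\begin{proof}
The orthonormal polynomials for $x\,\de x$ on $[0,1]$ are the Jacobi polynomials $p_k(x)=\sqrt{2k+2}\,P_k^{(1,0)}(1-2x)$. They satisfy $p_k(0)^2=2(k+1)^3$ and $|p_k|\le p_k(0)$ on $[0,1]$ \cite[Theorem 7.32.1]{Sze}. Thus $\sum_{k\le n}p_k(0)^2=1/\lambda_n$, and we can take $\pi_n=\lambda_n\sum_{k\le n}p_k(0)p_k$.

By the theorem of Luk\'acs \cite[Theorem 1.21.1]{Sze}, $p=b^2+x(1-x)\tilde b^2$ for real polynomials $b,\tilde b$ with $\deg b\le n$. Expanding $b$ in the basis $(p_k)$ and applying Cauchy--Schwarz gives $\int_0^1xp\ge\int_0^1xb^2\ge\lambda_nb(0)^2=\lambda_np(0)$.
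\end{proof}

For $R>1$, let $\cE_R$ be the interior of the ellipse $\{\frac12+\frac14(z+z^{-1}):|z|=R\}$, whose foci are $0$ and $1$. We use two theorems of Bernstein; see \cite{DL}. First, a polynomial of degree $n$ that is bounded by $1$ on $[0,1]$ is bounded by $R^n$ on $\cE_R$. Second, a function that is analytic and bounded by $M$ on $\cE_R$, and real on $[0,1]$, is within $2MR^{-n}/(R-1)$ on $[0,1]$ of a real polynomial of degree at most $n$.

The next lemma turns a polynomial candidate for $f$ into a mixture.

\begin{lemma}\label{lem:complete}
Let $q\in(0,1)$ and $\eta>0$. Let $f_0(t)=\eta t^2/2+O(t^3)$ be a polynomial with $f_0\ge0$ on $[0,1]$ and $f_0(q)=0$. If every coefficient of $f_0'$ is at most $1$, then
\[
w_{\Sph}(q,\eta)\le\sup_{0<t<1}\frac{-f_0'(t)}{\Lambda'(t)}.
\]
\end{lemma}

\begin{proof}
Take an integer $m>\deg f_0$ with $q^m\le1-q$, and define
\[
f_1(t)=\sum_{k>3m}\frac1k\Big[t^k-\Big(\frac km-1\Big)q^{k-2m}t^{2m}+\Big(\frac km-2\Big)q^{k-m}t^m\Big].
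\]
With $y=t^m$, each bracket is $y$ times the difference between the strictly convex function $y^{k/m-1}$ and its tangent at $y=q^m$. So $f_1\ge0$ on $(0,1)$, with equality only at $q$. Also,
\[
f_1(t)=\sum_{k>3m}\frac{t^k}k-at^{2m}+bt^m,\qquad0\le a,b\le\frac{q^m}{m(1-q)}\le\frac1m.
\]
Hence $\nu=\Lambda-f_0-f_1$ is a polynomial with nonnegative coefficients, and Lemma~\ref{lem:recipe} applies. Wherever $f'=f_0'+f_1'$ is negative we have $\nu'>\Lambda'$. Moreover $-f_1'(t)\le2mat\le2q^m\Lambda'(t)/(1-q)$. By \eqref{eq:W},
\[
W\le\sup_{0<t<1}\frac{-f_0'(t)}{\Lambda'(t)}+\frac{2q^m}{1-q}.
\]
Now let $m\to\infty$.
\end{proof}

We mostly apply this lemma to
\begin{equation}\label{eq:product}
f_0(t)=\eta\,Q(t)J(t),\qquad J(t)=\int_0^ty\,b(y)^2\,\de y.
\end{equation}
Here $b$ and $Q$ are real polynomials with $b(0)=Q(0)=1$ and, for some $\kappa>0$,
\begin{equation}\label{eq:Q}
Q(q)=0,\qquad0\le-Q'\le\kappa\Lambda'\ \text{ on }[0,q],\qquad Q'\ge0\ \text{ on }[q,1].
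\end{equation}
Then $f_0\ge0$ on $[0,1]$, $f_0'\ge0$ on $[q,1]$, and $-f_0'\le\kappa\eta J(q)\Lambda'$ on $[0,q]$. Consequently,
\begin{equation}\label{eq:upper}
w_{\Sph}(q,\eta)\le\kappa\,\eta\,J(q)\qquad\text{if all coefficients of $f_0'$ are at most $1$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(a)]
Write $\ell=\log\frac e{1-q}$ and $D=1+\log(1/\eta)/\log(e/q)$. Then $\eta=(q/e)^{D-1}$, $\omega=\eta/(\ell D^4)$ and $\Lambda(q)\asymp q^2\ell$.

\emph{Lower bound.} By \eqref{eq:u} and Cauchy's estimate, the $k$-th coefficient of $u$ has modulus at most $4\cdot2^k$. Let $n=\lceil D\rceil+n_0$, where $n_0$ is a large absolute constant, and let $p$ be the Taylor polynomial of $u$ of degree $2n$. On $[0,r]$ with $r=q/8$,
\[
|u-p|\le\eps:=2(q/4)^{2n}\le2\eta(e/4)^{2n}\le\eta\lambda_n/2.
\]
The polynomial $p+\eps$ is nonnegative on $[0,r]$. After rescaling, Lemma~\ref{lem:chris} gives
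\[
W\Lambda(q)\ge\int_0^rt\,(p(t)+\eps)\,\de t-\eps r^2\ge r^2(\eta\lambda_n-\eps)\ge\frac{c\,q^2\eta}{D^4}.
\]

\emph{Upper bound.} Let $M=\lceil2/(1-q)\rceil$ and $\Lambda_M(t)=\sum_{k=2}^Mt^k/k$. Then $\Lambda_M(q)\asymp q^2\ell$. Indeed, for $q\le1/2$ the first term suffices, and for $q\ge1/2$ we have $q^M\ge c$. The polynomial
\[
Q=\big(1-\Lambda_M/\Lambda_M(q)\big)^2
\]
satisfies \eqref{eq:Q} with $\kappa=2/\Lambda_M(q)$. The identity $(i+j)/(ij)=1/i+1/j$ bounds the coefficient of $t^k$ in $\Lambda_M^2$ by $2(\log M)/k$. So the coefficients of $Q$ obey
\begin{equation}\label{eq:Qcoef}
Q_0=1,\qquad Q_1=0,\qquad k|Q_k|\le\frac{C}{q^4\ell}\quad(k\ge2).
\end{equation}

Take $b(t)=\pi_n(t/q)$ in \eqref{eq:product}. Then $J(q)=q^2\lambda_n$, and \eqref{eq:upper} reads
\begin{equation}\label{eq:upper2}
w_{\Sph}(q,\eta)\le\frac{C\eta}{\ell\,(n+1)^4},
\end{equation}
subject to the condition on the coefficients. Bernstein's first theorem gives $|b(z)|\le(C/q)^n$ for $|z|\le2$. By Cauchy's estimate, the coefficients of $J$ satisfy $\sum_j(j+1)|J_j|\le C(C/q)^{2n}$. Since $i+j\le(j+1)\max(1,i)$, it follows from \eqref{eq:Qcoef} that every coefficient of $f_0'$ is at most
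\[
C\eta\,q^{-4}(C/q)^{2n}\le\eta\,(e/q)^{C_1(n+1)}
\]
for an absolute constant $C_1$. If $D\ge1+C_1$, choose $n+1=\lfloor(D-1)/C_1\rfloor\asymp D$. The last display is then at most $1$, and \eqref{eq:upper2} is the desired bound.

Suppose instead that $D<1+C_1$, so that $\omega\asymp\eta/\ell$. If $q\ge1-c$, take $n=0$, so that $f_0=\eta t^2Q/2$. For small $c$, \eqref{eq:Qcoef} shows that all coefficients of $f_0'$ are at most $1$, and \eqref{eq:upper2} applies again. If $\eta\le cq^2$ with $c\le(2e)^{-C_1}$, then $D<1+C_1$ forces $q\le1/2$, so $\omega\asymp\eta$. In this case we apply Lemma~\ref{lem:complete} to $f_0=\eta t^2(1-t/q)^2/2$. Its derivative $\eta t(1-t/q)(1-2t/q)$ has coefficients at most $1$ and is at least $-\eta t/8$. Hence $w_{\Sph}(q,\eta)\le\eta/8$.
\end{proof}

For the exact constant we must use the analyticity of $u$ in the whole disc. Let $K=K(q)$ and $K'=K'(q)$ be the complete elliptic integrals of modulus $q$. Squaring Schwarz's map from an ellipse to a disc \cite[Chapter VI]{Neh} shows that
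\[
T(x)=q\,\sn^2\Big(\frac{2K}\pi\arcsin\sqrt x\,;\,q\Big)
\]
maps $\cE_R$ conformally onto the unit disc, where $\log R=\pi K'/(2K)$. The map $T$ is real on the real axis, carries $[0,1]$ increasingly onto $[0,q]$, and has $T'(0)=q(2K/\pi)^2$. The function $v(x)=T(x)T'(x)/x$ is positive and continuous on $[0,1]$. For continuous $g$,
\begin{equation}\label{eq:change}
\int_0^qt\,g(t)\,\de t=\int_0^1x\,v(x)\,g(T(x))\,\de x,\qquad\text{and}\qquad v(0)(\log R)^4=q^2K'(q)^4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(b)]
Put $L=\log(1/\eta)$. In this proof, constants may depend on $q$ and on the objects declared fixed, but not on $\eta$ or on the mixture.

\emph{Lower bound.} Fix $1<R_1<R_2<R$. Fix a polynomial $s$, of degree at most $2j$ say, with $0\le s\le v$ on $[0,1]$. Let $n=\lceil L/(2\log R_1)\rceil$. By \eqref{eq:u}, $u\circ T$ is bounded by a constant on $\cE_{R_2}$. Bernstein's second theorem provides a polynomial $p$ of degree at most $2n$ such that, on $[0,1]$,
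\[
|u\circ T-p|\le\eps:=CR_2^{-2n}=o(\eta/L^4).
\]
The polynomial $s\,(p+\eps)$ is nonnegative on $[0,1]$, and its value at zero is at least $s(0)\eta$. By \eqref{eq:change} and Lemma~\ref{lem:chris},
\[
W\Lambda(q)\ge\int_0^1x\,s(x)(p(x)+\eps)\,\de x-C\eps\ge s(0)\eta\lambda_{n+j}-C\eps=\big(32\,s(0)(\log R_1)^4+o(1)\big)\frac\eta{L^4}.
\]
Now let $R_1\uparrow R$ and $s(0)\uparrow v(0)$, and use \eqref{eq:change}.

\emph{Upper bound.} Fix $R_1>R$ and $\eps>0$. By the Weierstrass theorem, we can fix a polynomial $\vartheta$, positive on $[0,1]$, such that
\[
t(q-t)\vartheta(t)\le\Lambda'(t)\ \text{ on }[0,q],\qquad I:=\int_0^qt(q-t)\vartheta(t)\,\de t\ge\frac{\Lambda(q)}{1+\eps}.
\]
Then $Q(t)=I^{-1}\int_q^ty(y-q)\vartheta(y)\,\de y$ has $Q(0)=1$ and satisfies \eqref{eq:Q} with $\kappa=(1+\eps)/\Lambda(q)$. Fix also a real polynomial $s$ with $s(0)=1$ and $s^2v\le(1+\eps)v(0)$ on $[0,1]$.

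Let $n=\lfloor L/(2\log R_1)\rfloor$ and $\tilde b=(s\pi_n)\circ T^{-1}$. This function is analytic and bounded by $CR^n$ in the unit disc. It has real Taylor coefficients, $\tilde b(0)=1$, and
\[
\int_0^qt\,\tilde b(t)^2\,\de t\le(1+\eps)v(0)\lambda_n.
\]
The Fej\'er means of its Taylor series obey the same bound in the disc, equal $1$ at zero, and converge uniformly on $[0,q]$. We take $b$ in \eqref{eq:product} to be one of them, with $J(q)\le(1+2\eps)v(0)\lambda_n$.

In the unit disc, $|f_0'|\le C\eta R^{2n}$, which tends to zero because $R_1>R$. So for small $\eta$ all coefficients of $f_0'$ are at most $1$, and \eqref{eq:upper} gives
\[
w_{\Sph}(q,\eta)\le(1+2\eps)^2\,\frac{32\,v(0)(\log R_1)^4+o(1)}{\Lambda(q)}\cdot\frac\eta{L^4}.
\]
Letting $R_1\downarrow R$ and $\eps\downarrow0$ finishes the proof.
\end{proof}

\section{The Franz--Parisi potential}\label{sec:FP}

This section proves Proposition~\ref{prop:threshold}. Fix $0<\beta<\beta_c$ and let $\nu=\beta^2\xi$. We start from the duality formula of \cite[Proposition 4.2]{AES}. It is stated there for Ising spins, so we recall why it holds in both models.

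\begin{lemma}\label{lem:dual}
The function $P$ is even, convex and differentiable, and $P'(h)=\partial_h\Par(\zeta,h)$ for the minimizer $\zeta$ at $h$. For $m\in(-1,1)$,
\[
F_\beta(m)=\nu(m)+S(m),\qquad S(m)=\inf_h\{P(h)-hm\}.
\]
\end{lemma}

\begin{proof}
Evenness and convexity hold for each $N$. The smooth function $\Par(\zeta,\cdot)$ touches the convex function $P$ from above at $h$, which gives differentiability and the value of $P'(h)$. Contiguity with the planted model at exponential scale (\cite{AMS} and \cite[Sections 2 and 4]{AES}) gives
\[
F_\beta(m)=\nu(m)+\lim_{\eps\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one_{|\langle\bs,\one\rangle/N-m|\le\eps}\,e^{\beta H_N(\bs)}\,\de\mu_0(\bs).
\]
Since $P(h)/|h|\to1$ as $|h|\to\infty$, the concave function $S$ is finite and continuous on $(-1,1)$. By Gaussian concentration and convexity, almost surely the free energy in field $h$ converges to $P(h)$ for all $h$. The G\"artner--Ellis theorem and concentration then identify the double limit as $S(m)$.
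\end{proof}

\begin{lemma}\label{lem:monotone}
If $\beta\le\beta_d$, then $F_\beta$ is nonincreasing on $(0,1)$.
\end{lemma}

\begin{proof}
The function $F_\beta$ is locally Lipschitz. At almost every $m\in(0,1)$ we have $F_\beta'(m)=\nu'(m)-h$, where $h>0$ satisfies $P'(h)=m$. Let $\zeta$ be the minimizer at $h$, and let $q_0=\min\supp\zeta$. Then $q_0\in(0,1)$ and $G_\zeta'(q_0)=0$. We claim that
\begin{equation}\label{eq:bayes}
r:=\frac{m^2}{q_0}\le\psi\Big(\frac{h^2}{\nu'(q_0)}\Big).
\end{equation}

On the sphere, $\phi$ is constant on $[0,q_0]$. So $m=h\phi(0)$ and $q_0=\phi(0)^2(h^2+\nu'(q_0))$, and \eqref{eq:bayes} holds with equality.

In the Ising case, $X_{q_0}\sim N(h,\nu'(q_0))$. The odd function $g=\partial_x\Phi(q_0,\cdot)$ satisfies $\E g(X_{q_0})=\partial_x\Phi(0,h)=m$ and $\E g(X_{q_0})^2=q_0$. Let $\epsilon$ be an independent uniform sign and $V=\epsilon X_{q_0}$. Then
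\[
m=\E[\epsilon\,g(V)]=\E\big[\E[\epsilon\mid V]\,g(V)\big]\le\sqrt{q_0\,\psi\big(h^2/\nu'(q_0)\big)},
\]
which is \eqref{eq:bayes}. This comparison with the posterior mean is familiar from optimality results for Bayesian message passing \cite{CMW}.

In particular $r<1$ and $\nu'(q_0)\Lambda'(r)\le h^2$. Since $m^2=q_0r$ and $\nu'$ has nonnegative coefficients, Cauchy--Schwarz and the hypothesis $\nu'\le\Lambda'$ give
\[
\nu'(m)^2\le\nu'(q_0)\,\nu'(r)\le\nu'(q_0)\,\Lambda'(r)\le h^2.
\]
Thus $F_\beta'(m)\le0$.
\end{proof}

The inequality in the next lemma is the replica-symmetric bound used in \cite[Lemma 3.2]{AES}. We also need a case of equality.

\begin{lemma}\label{lem:RS}
For all $q\in(0,1)$ we have $F_\beta(q)\le F(\beta)+U_\beta(q)/2$. Equality holds if $\nu'(q)=\Lambda'(q)$ and $\nu'\le\Lambda'$ on $[q,1)$.
\end{lemma}

\begin{proof}
Take $h=\Lambda'(q)$ on the sphere and $h=\nu'(q)$ for Ising spins. In these two cases, respectively,
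\begin{align*}
2\Par(\delta_q,h)&=\nu(1)-\nu(q)+h^2(1-q)+\frac q{1-q}+\log(1-q),\\
2\Par(\delta_q,h)&=\nu(1)-\nu(q)-(1-q)h+2\,\E\log\cosh(h+\sqrt hZ).
\end{align*}
Gaussian integration by parts gives $2\,\E\log\cosh(h+\sqrt hZ)=h+\int_0^h\psi$. In both cases we find
\[
\nu(q)+\Par(\delta_q,h)-hq=\tfrac12\big(\nu(1)+U_\beta(q)\big).
\]
Since $F(\beta)=\nu(1)/2$, Lemma~\ref{lem:dual} gives the inequality.

Under the extra hypotheses, $h=\nu'(q)=\Lambda'(q)$ and $\partial_h\Par(\delta_q,h)=q$. It suffices to show that $\delta_q$ is the minimizer at $h$, because then $h$ attains the infimum defining $S(q)$. We check that $q$ maximizes $G_{\delta_q}$. Note that the hypotheses imply $\nu''(q)\le\Lambda''(q)$.

On the sphere, $G_{\delta_q}'=\nu'-\Lambda'\le0$ on $[q,1)$. On $[0,q]$, the function $G_{\delta_q}'(t)=\nu'(t)+h^2-t/(1-q)^2$ is convex. It vanishes at $q$ with slope $\nu''(q)-\Lambda''(q)\le0$, so it is nonnegative.

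In the Ising case, $X_q\sim N(h,h)$ and $\partial_x\Phi(t,\cdot)=\tanh$ for $t\ge q$. So for $t\ge q$, $|X_t|$ has the law of $|Y_{\nu'(t)}|$, and $\Gamma(t)=\psi(\nu'(t))\le t$. For $t\le q$ we have $\Gamma(t)=\E\big[\E[\tanh X_q\mid X_t]^2\big]$. By Hermite expansion this is a power series in $\nu'(t)$ with nonnegative coefficients, so it is convex in $t$. Moreover $\Gamma(q)=q$ and
\[
\Gamma'(q-)=\nu''(q)\,\E\sech^4(X_q)=\nu''(q)/\Lambda''(q)\le1.
\]
Hence $\Gamma(t)\ge t$ on $[0,q]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Lemma~\ref{lem:monotone} rules out shattering when $\beta\le\beta_d$. Let $\beta_d<\beta<\beta_c$. Since $P$ is even and convex, $F_\beta(0)=P(0)=F(\beta)$. By \eqref{eq:same} and \eqref{eq:betac}, $U_\beta<0$ on $(0,1)$. So $F_\beta<F(\beta)$ there, by Lemma~\ref{lem:RS}.

Let $q=\sup\{t:\nu'(t)>\Lambda'(t)\}\in(0,1)$. Equality holds in Lemma~\ref{lem:RS} at $q$. By analyticity, $\nu'>\Lambda'$ on some interval $(t,q)$ with $t>0$. Hence $U_\beta(t)<U_\beta(q)$, and so $F_\beta(t)<F_\beta(q)$. The right derivative of $F_\beta$ is therefore positive on a set of positive measure. Since $S$ is concave, this derivative is continuous outside a countable set. It is thus positive on an interval.
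\end{proof}

\section{Continuous transitions}

To prove Theorem~\ref{thm:cont} we need a partial converse to the bound $G_{\zeta_\beta}'\le U_\beta'$. Let $\beta\in(\beta_c,\beta_c+1]$, $\nu=\beta^2\xi$ and $r=q_{\max}(\zeta_\beta)$. Write $U_\beta'=\rho\,d$, where
\[
\rho=1,\quad d=\nu'-\Lambda'\quad\text{(spherical)},\qquad\qquad\rho=\nu'',\quad d(t)=\psi(\nu'(t))-t\quad\text{(Ising)}.
\]
In this section constants may depend on $\xi$.

\begin{lemma}\label{lem:reverse}
For $t\in[r,1)$ we have $G_{\zeta_\beta}'(t)\ge\rho(t)\big(d(t)-Cd(r)\big)$.
\end{lemma}

\begin{proof}
On the sphere, $G_{\zeta_\beta}'(r)=0$ and $\phi(t)=1-t$ for $t\ge r$, so $G_{\zeta_\beta}'(t)=d(t)-d(r)$.

In the Ising case, after time $r$ the process $X$ has the same transitions as $Y_{\nu'(\cdot)}$. Put $s=\nu'(t)-\nu'(r)$ and
\[
\chi(x)=\E\sech(x+\sqrt sZ),\qquad g(x)=1-e^{-s/2}\chi(x)\sech x.
\]
Then $\Gamma(t)=\E g(X_r)$ and $\psi(\nu'(t))=\E g(Y_{\nu'(r)})$. The functions $|\chi|$, $|\chi'|$ and $|\chi''|$ are at most $C\sech x$, and $\chi'(0)=0$. Hence $g'(x)\le C\tanh x\,\sech^2x$ for $x\ge0$, so $C\tanh^2-g$ is a nondecreasing function of $|x|$. By \eqref{eq:dom} and $\Gamma(r)=r$,
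\[
\psi(\nu'(t))-\Gamma(t)\le C\big(\psi(\nu'(r))-\Gamma(r)\big)=Cd(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $f=\Lambda-\beta_c^2\xi\ge0$. Lemma~\ref{lem:jump} and $q_c=0$ give $f''(0)=\eta=0$. The first nonzero Taylor coefficient of $f'$, if there is one, must be positive. On the sphere there is one, because $f$ is analytic at zero and is not identically zero. For Ising spins, the coefficient of $t^5$ in $f'$ is at most $-9/5$ by \eqref{eq:taylor}, so a positive coefficient occurs before it. Thus
\[
f'(t)=(a+o(1))\,t^{k+1}
\]
for some $a>0$ and some integer $k\ge1$, with $k\le3$ in the Ising case.

Let $\tau=\beta^2/\beta_c^2-1$. As $t,\tau\to0$,
\[
\nu'(t)-\Lambda'(t)=(1+o(1))\,\tau t-(a+o(1))\,t^{k+1},\qquad d=(1+o(1))(\nu'-\Lambda'),\qquad\rho=1+o(1).
\]
Since $r\to0$, \eqref{eq:top} gives $r\le C\tau^{1/k}$. For the reverse bound, let $t_0=(\tau/4a)^{1/k}$. For small $\tau$ we have $\tau t/2\le d(t)\le2\tau t$ on $[0,t_0]$. If $r\le t_0/2$, then the maximality of $G_{\zeta_\beta}(r)$ and Lemma~\ref{lem:reverse} give
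\[
0\ge G_{\zeta_\beta}(t_0)-G_{\zeta_\beta}(r)\ge c\,\tau t_0^2-C\tau rt_0.
\]
In all cases $r\ge c\,t_0$, which proves the first assertion.

To realize a given $k$, take $\xi$ proportional to the Taylor polynomial of $\Lambda$ of degree $k+1$. This polynomial has nonnegative coefficients and lies strictly below $\Lambda$ on $(0,1)$. On the sphere that holds for every $k$, and for Ising spins it holds for $k\le3$ by \eqref{eq:global}. By \eqref{eq:betac} the polynomial equals $\beta_c^2\xi$, and Lemma~\ref{lem:jump} gives $q_c=0$. The corresponding $f'$ vanishes to order exactly $k+1$.

Finally, in the Ising case, let $\nu_0$ be the polynomial \eqref{eq:example} with $\eta=0$ and $q$ small. The function $\Lambda-\nu_0$ is nonnegative, is positive on $(0,q)$, and vanishes at $q$. So its derivative is negative somewhere. For small $\eps>0$, the polynomial $\nu_\eps=\nu_0-\eps t^3$ has nonnegative coefficients, satisfies $\nu_\eps''(0)=1$, and lies strictly below $\Lambda$ on $(0,1)$. It still satisfies $\nu_\eps'>\Lambda'$ somewhere. By \eqref{eq:betac}, Lemma~\ref{lem:jump} and Proposition~\ref{prop:threshold}, the mixture $\nu_\eps/\nu_\eps(1)$ has $q_c=0$ and $W>0$.
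\end{proof}

\end{document}
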